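# Multiparametric optimization: ten inequality constraints is the minimum for a stable singularity of the partition code

Claude

*Autonomous unpublished manuscript*

We study parametric optimization problems with inequality constraints. Their Karush–Kuhn–Tucker points satisfying the Mangasarian–Fromovitz condition fall into classes, according to the combinatorics of the Lagrange polytope. Günzel, Hirabayashi and Jongen found a stable singularity of such a class with 33 constraints. We prove that with at most nine constraints all classes are generically manifolds, for any numbers of variables and parameters. With ten constraints, stable singularities occur in every state dimension $n\ge6$, given enough parameters. In dimension four we reduce the original example from 33 constraints and 74 parameters to 14 and 27. The underlying geometric result is that ten is the least number of vertices of a convex polytope with a singular realization space.

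**Keywords:** Parametric optimization, partition code, singularity, realization space

## 1. Introduction

For $y\in\mathbb R^p$ consider the problem

$$\mathcal P(y):\qquad \min\{\,f(x,y)\mid x\in\mathbb R^n,\ g_j(x,y)\ge0,\ j=1,\dots,m\,\}.$$

Let $\mathcal G_0(x,y)$ be the set of active indices. Let $\Sigma$ consist of the feasible pairs $(x,y)$ satisfying the following two conditions:

KKT: $D_xf$ is a nonnegative combination of the $D_xg_j$, $j\in\mathcal G_0$.

MFCQ: Some $\xi\in\mathbb R^n$ satisfies $D_xg_j\,\xi>0$ for all $j\in\mathcal G_0$.

Let $\mathcal J(x,y)$ be the family of minimal sets $I\subset\mathcal G_0$ for which $D_xf$ is a positive combination of the $D_xg_j$, $j\in I$. These are the supports of the vertices of the polytope of Lagrange multipliers. The pair $(\mathcal G_0,\mathcal J)$ is the *partition code*, and its fibres in $\Sigma$ are called *classes*. We allow the components of a manifold to have different dimensions.

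**Definition 1.1** *A subset $Y$ of a manifold has a crossing of codimension $c$ at a point if, near that point,*
$$Y=\{\varphi_1\varphi_2=\varphi_3=\dots=\varphi_c=0\}$$
*for a submersion $(\varphi_1,\dots,\varphi_c)$ vanishing there.*

At a crossing, $Y$ is not a topological manifold. Günzel, Hirabayashi and Jongen (1994) showed that for $(n,m,p)=(4,33,74)$ a class can have a crossing which survives all $C^2$-small perturbations of the data. We determine how many constraints this phenomenon requires. Function spaces carry the strong topologies (cf. Hirsch 1976).

**Theorem 1.1** *Let $m\le9$, and let $n,p$ be arbitrary. For a residual set of $C^\infty$ data $(f,g)$, every class is a smooth submanifold of $\mathbb R^{n+p}$.*

Such data are dense among the $C^2$ data, so nine constraints admit no stable singularity.

**Theorem 1.2** *Let $(n,m,p)$ be one of*
$$(n,\,10,\,5n-17)\ \text{ with } n\ge6,\qquad(5,11,13),\qquad(4,14,27).$$
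*There are a code and a nonempty $C^2$-open set of data such that, for all these data, the class of that code has a crossing. The open set contains a parametric linear program.*

The *realization space* of a $d$-polytope with $N$ labelled vertices is the set of all vertex lists in $\mathbb R^{dN}$ giving the same labelled face lattice. Our main work goes into the following statement.

**Theorem 1.3** *The realization space of every polytope with at most nine vertices is an analytic submanifold. There is a 4-polytope with ten vertices whose realization space has a crossing.*

Singular realization spaces exist by the universality theorems (cf. Mnëv 1988, Richter-Gebert and Ziegler 1995). The smallest singular example that we know from the literature is the 24-cell, with 24 vertices (Rastanawi, Sinn and Ziegler 2020; see also Brysiewicz and Sinn 2026). Rastanawi, Sinn and Ziegler also gave a sufficient criterion for smoothness and tested it by computer on the 4-polytopes with at most nine vertices. There are 274148 types with nine (Firsching 2018). The criterion does not always apply, and they treated the three smallest exceptions separately.

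Corey and Luber (2023) proved, with computer assistance, that complex realization spaces of matroids are smooth in rank three up to eleven elements and in rank four up to nine. This does not give Theorem 1.3, since a face lattice does not determine the matroid. Indeed, our crossings occur where the matroid changes within a class.

Like these authors, we remove an element subject to few conditions. The main difficulty is that its conditions may be dependent. We handle this by a planar picture with an auxiliary point, in which convexity excludes all the critical configurations. No computer enumeration is used.

Section 2 passes from optimization problems to polytopes. Section 3 proves smoothness, and Section 4 constructs the crossings.

## 2. The model in jet-space

A germ of a set is called *smooth* if it is an analytic submanifold. Smoothness and crossings pass in both directions between a set and its preimage under an analytic submersion. To descend, restrict to a local section. For a crossing this works because the singular locus $\{\varphi=0\}$ is a union of fibres.

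Let $b=(b_i)_{i\in E}$ be a configuration of vectors in $\mathbb R^s$. A *positive circuit* is a minimal nonempty set of indices whose vectors have a linear dependency with positive coefficients. Let $\mathcal R(b)$ be the germ at $b$ of the set of configurations with the same positive circuits.

**Lemma 2.1** *(a) If $\mathcal R(b)$ is smooth for all configurations of at most $m$ vectors in $\mathbb R^{n-1}$, then all classes are submanifolds for a residual set of $C^\infty$ data.*

*(b) Suppose that $b\in(\mathbb R^{n-1})^m$ has rank $r$ and has a positive circuit, and that $\mathcal R(b)$ has a crossing of codimension $c$. Then the conclusion of Theorem 1.2 holds with $p=m-r-1+c$.*

PROOF. Regard $(\beta,w_0,w_1,\dots,w_m)=(g,D_xf,D_xg_1,\dots,D_xg_m)$ as independent variables. KKT, MFCQ and the code make sense in this jet-space, and the classes in $\Sigma$ are the preimages of the classes there.

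Fix a jet in a class with active set $E$. If $w_0=0$, the class is locally given by $\beta_E=0$, $w_0=0$. Otherwise the vector $\xi$ of MFCQ satisfies $w_0\xi>0$. Project the $w_i$, $i\in E$, along $w_0$ onto a fixed complement $\mathbb R^{n-1}$. This defines a local submersion $\pi$. If a positive combination of these $w_i$ is a multiple of $w_0$, evaluation at $\xi$ shows that the multiple is positive. Hence $\mathcal J$ is the family of positive circuits of $\pi(w)$, and the class is locally
$$\{\beta_E=0,\ \pi(w)\in\mathcal R(b)\},$$
where $b$ is the image of the fixed jet. Part (a) now follows from the jet transversality theorem (cf. Hirsch 1976).

For (b), let $\varphi$ describe the crossing. Choose an affine family $b(y')$, $y'\in\mathbb R^c$, with $b(0)=b$ and $\varphi\circ b$ a local diffeomorphism. The map $x\mapsto((b_i,1)x)_i$ has rank $r+1$. Parametrize a complement of its range linearly by $\beta(y'')$, $y''\in\mathbb R^{m-r-1}$, and put
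$$f=x_n,\qquad g_i=(b_i(y'),1)\,x+\beta_i(y'').$$
Then $\Phi=(g,\ \varphi\circ\pi(D_xf,D_xg))$ vanishes at the origin and is a submersion there. For $C^2$-close data, $\Phi$ is $C^1$-close, so it has a nearby zero at which it is a submersion. The class has a crossing at that zero. ∎

Now let $X=(x_i)_{i\in V}$ be a spanning configuration which is *pointed*, i.e. some functional is positive on all $x_i$. We identify each face of the cone generated by $X$ with the set of indices lying in it. A nearby configuration $X'$ *keeps* a set $A\subset V$ if $A$ has the same rank in $X'$ as in $X$. The rank cannot drop, so this only forbids an increase. Let $Z(X)$ be the germ of the set of configurations keeping all facets.

**Lemma 2.2** *A configuration $X'$ near $X$ has the same faces as $X$ if and only if $X'\in Z(X)$. In that case it keeps all faces.*

PROOF. The face lattice determines the ranks of the faces. Conversely, a kept facet spans a hyperplane close to the old one, so it is a facet of $X'$. Thus, if all facets are kept, all faces of $X$ are faces of $X'$, and maximal chains show that their ranks are unchanged. By induction on the rank, each old facet has the same faces in $X'$ as in $X$. Hence every facet of $X'$ adjacent to an old facet is old. Since the adjacency graph of the facets is connected, there are no new ones. ∎

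For a polytope we take $X$ to be its homogenized vertices. Then $Z(X)$ is the preimage of the realization space under a submersion.

We recall Gale duality (cf. Ziegler 1995, Lecture 6). Configurations $X$ and $b$ are *dual* if the dependencies of $b$ are the vectors $(u(x_i))_i$, with $u$ a linear functional. We abbreviate $u(x_i)$ to $u(i)$. Let $W_A$ be the space of dependencies of $X$ supported in $A$. One may take for $b_i$ the $i$-th coordinate functional on $W_V$, and then
$$\operatorname{span}\{b_i\mid i\notin A\}=W_A^\perp .$$
So keeping $A$ in $X$ is equivalent to keeping $V\setminus A$ in $b$.

**Lemma 2.3** *(a) Let $b\in(\mathbb R^s)^E$ have rank $r$, let every index lie in a positive circuit, and let $X$ be dual to $b$. Then $\mathcal R(b)$ is smooth if and only if $Z(X)$ is. A crossing of codimension $c$ in $Z(X)$ gives one of codimension $c+(s-r)(|E|-r)$ in $\mathcal R(b)$. If $r=s$, then $\mathcal R(b)$ is defined by keeping the positive circuits, and all their unions are kept as well.*

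*(b) If $X$ is pointed and $X_0$ consists of one of its vectors from each extreme ray, then $Z(X)$ is smooth whenever $Z(X_0)$ is.*

*(c) For arbitrary $b$, let $S$ be the union of the positive circuits. Then $\mathcal R(b)$ is the product of $\mathcal R(b|_S)$ and an open set.*

PROOF. (a) There is a strictly positive dependency of $b$, so $X$ is pointed. The positive circuits are the complements of its facets. They therefore determine the rank of $X$, and hence $r$. The configurations of rank $r$ form a manifold of codimension $(s-r)(|E|-r)$. Taking the dependency space maps this manifold submersively to a Grassmannian, as does taking the row space of $X$. By Lemma 2.2, the two germs are preimages of the same subset.

(b) Each remaining vector moves freely in the span of its smallest face. Thus $Z(X)$ is a vector bundle over $Z(X_0)$.

(c) By Gordan's theorem, applied modulo the span of $b|_S$, some functional vanishes on $S$ and is positive on all other vectors. The rank of $S$ is constant on $\mathcal R(b|_S)$, so such a functional persists. It excludes any further positive circuits. ∎

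## 3. Proof of Theorem 1.1

By Lemmas 2.1 and 2.3, Theorem 1.1 and the first half of Theorem 1.3 follow from the next proposition.

**Proposition 3.1** *If $X$ is the vertex configuration of a polytope with at most nine vertices, then $Z=Z(X)$ is smooth.*

In dimension at most three, realization spaces are smooth for any number of vertices. This is the Legendre–Steinitz theorem (cf. Rastanawi, Sinn and Ziegler 2020, Corollary 4.10). Two lemmas on planar configurations will settle the case $\dim W_V\le3$. This leaves the 4-polytopes with nine vertices. There we find a vertex subject to at most four conditions, and eliminate it.

We write $A-i$ and $A+i$ for removing and adding an index. A vertex $i$ is an *apex* of a face $G\ni i$ if it occurs in no dependency of $G$; then $G-i$ is a face. Two facts will be used repeatedly:

- Any three vertices are linearly independent, as are the functionals of any three facets.
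- If $A\subset B$ and $W_A=W_B$, then keeping $A$ implies keeping $B$.

### Planar configurations

**Lemma 3.1** (Planar Lemma) *Let $(b_i)_{i\in E}$ be at most nine vectors in $\mathbb R^3$, and let $\mathcal S$ be a family of subsets of $E$ such that*

*(i) every zero vector belongs to a member of rank zero;*

*(ii) distinct members of rank two span distinct planes.*

*Suppose that the germ $Y$ of configurations keeping all members is not smooth. Then there are nine pairwise independent vectors, and each index lies in at least three members of rank two having at least three elements.*

PROOF. Zero vectors stay zero and can be deleted. Suppose that two parallel vectors $b_i,b_j$ lie in a common member of rank one, or in two common members of rank two. Then they stay parallel on $Y$. Replacing $j$ by $i$ in all members and deleting $j$ only removes a factor $\mathbb R$ from $Y$. After these reductions only members of rank two impose conditions, and two indices lie in at most one of them.

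For each such member $S$, introduce the equation $w_S$ of its plane as an additional unknown. Up to scale it is an analytic function of the configuration. Since $Y$ is not smooth, the equations $w_S(b_i)=0$, $i\in S$, have dependent differentials. So there are numbers $\omega_{iS}$, $i\in S$, not all zero, with
$$\sum_i\omega_{iS}\,b_i=0\ \text{ for all }S,\qquad\sum_S\omega_{iS}\,w_S=0\ \text{ for all }i.\tag{1}$$
Rescale so that parallel vectors are equal. For a parallel class $K$, put $\omega_{KS}=\sum_{i\in K\cap S}\omega_{iS}$.

Suppose that all $\omega_{KS}$ vanish. Take a class $K$ meeting the support of $\omega$, and let the nonzero $\omega_{iS}$ with $i\in K$ involve $k$ indices and $l$ members. Each of these indices occurs with at least three members, by (1) and (ii). Each of these members occurs with at least two indices. Hence $k\ge4$ and $l\ge5$, with $l\ge6$ if $k=4$. Each of the $l$ members also contains an index outside $K$, and these indices are distinct by (ii). This gives $|E|\ge k+l\ge10$, a contradiction.

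So the $\omega_{KS}$ form a nonzero solution of (1). Its support is a system of distinct points and distinct lines in the real projective plane, with at least three lines through each point and at least three points on each line.

Assume that this system has at most eight points. If a line had four points, the other lines through them would use eight distinct pairs from at most four remaining points. So each line has three points, and each point is on exactly three lines. The system is then a configuration $7_3$ or $8_3$. Neither exists in the real plane (cf. Grünbaum 2009, Chapter 2). Thus it has nine points, and the assertion follows. ∎

For pairwise independent vectors in $\mathbb R^3$, viewed as projective points, a *line* will mean a maximal collinear subset with at least three elements. It is *positive* if its vectors have a dependency with all coefficients positive.

**Lemma 3.2** (Sign Lemma) *If each of eight pairwise independent vectors in $\mathbb R^3$ lies on at least two positive lines, then each lies on exactly two lines, positive or not.*

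PROOF. A functional which does not vanish identically on a positive line takes both signs on it.

*Case 1. Some positive line $L$ has at least four points.* Let $h$ be its equation. Each point of $L$ lies on another positive line, which contains a pair of points with opposite signs of $h$. Different points of $L$ give different pairs, and there are at most four such pairs. Hence $L$ has exactly four points $p_{ij}$, and the other points are $r_1,r_2$ with $h>0$ and $s_1,s_2$ with $h<0$. The sets $\{r_i,s_j,p_{ij}\}$ are four distinct lines. A further line would consist of some $p_{ij}$ together with $r_1,r_2$ or with $s_1,s_2$. It would share two points with $\{r_i,s_j,p_{ij}\}$, which is impossible. This proves the assertion.

*Case 2. All positive lines have three points.* We show that this cannot occur. The number of incidences with positive lines is at least 16 and divisible by three, so it is at least 18. No point is on four lines. Hence two points $y,z$ lie on three positive lines each.

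Let $h\neq0$ vanish on $y$ and $z$, and rescale the vectors positively so that the nonzero values of $h$ are $\pm1$. If $\{u,p,p'\}$ is a positive line with $h(u)=0\ne h(p)$, then $h(p')=-h(p)$ and
$$p+p'\ \text{ is a negative multiple of }u.\tag{2}$$

Suppose that $y,z$ are not on a common positive line. Then the positive lines through $y$ split the other six points into pairs, and $h$ vanishes on none of the six. By (2), their sum is a negative multiple of $y$. Likewise it is a negative multiple of $z$, a contradiction.

So there is a positive line $L=\{y,z,e\}$. At least five other positive lines pass through a point of $L$. They define five edges on the five remaining points, each edge coloured by a point of $L$. This graph is bipartite by the sign of $h$, so it contains a 4-cycle. Adjacent edges have different colours, so two opposite edges have the same colour $u$. By (2), the sum of the four vectors is both a negative multiple of $u$ and a nonpositive combination of the other two points of $L$. This contradicts the positivity of the unique dependency of $L$. ∎

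**Corollary 3.1** *Proposition 3.1 holds if $\dim W_V\le3$.*

PROOF. Among the faces with a given space $W_G$, it suffices to keep the smallest one. Let $\mathcal S$ consist of the complements of these smallest faces. Such a face $G$ has no apex, so its complement contains all indices with $b_i\in W_G^\perp$. A supporting functional of $G$ gives a positive dependency on this complement. In particular, (i) and (ii) hold.

If $\dim W_V\le2$, the conditions only say that zero vectors stay zero and that certain parallel vectors stay parallel. So $Z$ is smooth.

If $\dim W_V=3$ and $Z$ is not smooth, the Planar Lemma gives nine points, each on three positive lines. Delete any point $o$. Every other point still lies on two positive lines avoiding $o$. By the Sign Lemma, its third line must pass through $o$. Thus any two of the nine points are collinear with a third. This contradicts the Sylvester–Gallai theorem. ∎

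### Four-polytopes with nine vertices

From now on $X$ consists of nine vertices in $\mathbb R^5$. If eight of them lie in a hyperplane, the polytope is a pyramid over a 3-polytope, and $Z$ is smooth. We exclude this case.

**Lemma 3.3** *If a hyperplane contains seven vertices and strictly separates the other two, $a$ and $a'$, then $Z$ is smooth.*

PROOF. After positive rescaling, the dual configuration in $\mathbb R^4$ has $b_a=b_{a'}\ne0$. Delete $b_{a'}$ to obtain a configuration $c$. Its dual is pointed of rank four, so $\mathcal R(c)$ is smooth by Lemma 2.3 and the Legendre–Steinitz theorem.

The positive circuits of $b$ are those of $c$, together with the sets $C-a+a'$ for the positive circuits $C\ni a$ of $c$. Hence $\mathcal R(b)$ consists of the pairs $(c',b'_{a'})$ with
$$c'\in\mathcal R(c),\qquad b'_{a'}\in T(c'):=\bigcap_{C\ni a}\operatorname{span}\{c'_i\mid i\in C-a\}.$$
It suffices to show that $\dim T$ is constant. It cannot increase near $c$, and $c'_a\in T(c')$. So we may assume $\dim T(c)\ge2$.

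Each facet $V\setminus C$ is a pyramid with apex $a'$ over a polygon $Q$ in the given hyperplane. The annihilator of $T$ is $\sum_QW_Q$. This also holds for the polytope dual to $(c',c'_a)$, which belongs to $Z$. The sum has dimension at most two at $X$, and we must show that this dimension does not increase on $Z$.

Triangles contribute nothing, so we omit them. Distinct polygons share at most two vertices, so their spaces $W_Q$ intersect trivially. The claim is therefore clear for at most two polygons. Otherwise all are quadrilaterals, and the dependencies of any three satisfy a linear relation with nonzero coefficients. Each quadrilateral then lies in the union of any two others. Hence all lie in a set $Q_1\cup Q_2$ of six vertices and rank four. The dependency space of this set has dimension at most two near $X$. ∎

The *degree* of a vertex $v$ is the number of facets containing $v$ of which it is not an apex. Call $v$ *exceptional* if it has degree four and $V-v$ splits into pairs $A_1,\dots,A_4$ such that these four facets are
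$$F_i=\{v\}\cup A_{i-1}\cup A_i\qquad(i \bmod 4).$$

**Lemma 3.4** (Counting Lemma) *Some vertex has degree at most four and is not exceptional.*

PROOF. We first show that at most one vertex is exceptional. Let $v$ be one. The sets $A_i+v$ are triangular faces, so no $F_i$ has a quadrilateral face through $v$. As $v$ is not an apex, each $F_i$ is a triangular bipyramid. If $y\in A_1$, say, were also exceptional, then $F_1$ would be one of its four facets. Then $(V\setminus F_1)+y$ would be a facet meeting $F_3$ in four vertices. A triangular bipyramid has no such face.

Suppose now that the lemma fails. Then the degrees add up to at least 44. We count non-edges, as in the quadratic inequalities of Bayer (1987).

Let a facet $F$ have $k$ vertices, $\phi$ two-dimensional faces, and $\iota$ pairs of vertices lying in no common 2-face. It has $\varepsilon=\binom k2-(k+\phi-2)$ non-edges. A non-edge lies in at most two facets, and in only one if it is counted by $\iota$. By Euler's formula, the polytope has $9+\sum_F(\phi/2-1)$ edges. Therefore
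$$\tfrac12\sum_F(\varepsilon+\iota)\le27-\sum_F(\phi/2-1).$$
With $\gamma(F):=k(k-3)+2\iota$, this reads $\sum_F\gamma(F)\le108$.

Let $\nu(F)$ be the number of vertices of $F$ which are not apexes. Then $\sum_F\nu(F)\ge44$, so $\sum_F(5\gamma-12\nu)\le12$. The possible contributions are:

| facet | $\gamma$ | $\nu$ | $5\gamma-12\nu$ |
|---|---|---|---|
| tetrahedron | 4 | 0 | 20 |
| quadrilateral pyramid | 10 | 4 | 2 |
| triangular bipyramid | 12 | 5 | 0 |
| $k\ge6$ vertices | $\ge3k$ | $\le k$ | $\ge18$ |

So all facets have five vertices. Let there be $\beta$ bipyramids and $q$ quadrilateral faces, hence $2q$ pyramids. Then $3\beta+5q\le27$ and $5\beta+8q\ge44$. This leaves $(\beta,q)=(4,3)$ and $(9,0)$.

In the first case the degree sum is 44. One vertex is exceptional and all others have degree five. But each of the others lies in exactly two of the four bipyramids, and each quadrilateral through it adds two to its degree. So its degree is even, a contradiction.

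In the second case there are no apexes. An exceptional vertex would lie in only four facets, so any two of them would share a 2-face, whereas $F_1\cap F_3=\{v\}$. So every vertex lies in exactly five facets.

The axes of the nine bipyramids are nine distinct pairs, each contained in only one facet. Two of them share a vertex, say $\{a,y\}$ and $\{a,z\}$. Then $y$ and $z$ both lie in all four facets missing $a$. Removing $y,z$ from these facets gives four triples in a set of six vertices. Two triples share at most one vertex, since all 2-faces are triangles. Each vertex is in at most two triples, since three vertices lie in at most two facets. Counting incidences shows that any two triples meet. Hence each of the four facets has three 2-faces containing both $y$ and $z$. This is impossible in a 3-polytope. ∎

### Proof of Proposition 3.1

By Lemma 3.3 we may assume:

(N) *A hyperplane with vertices strictly on both sides contains at most six vertices.*

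Choose $v$ by the Counting Lemma. Let $F_1,\dots,F_k$, $k\le4$, be the facets counted by its degree, with functionals $u_i\ge0$. Put $V'=V-v$, and let $Z'$ be the germ of configurations on $V'$ keeping $G-v$ for every face $G$.

On $Z'$, the set $F_i-v$ spans a hyperplane, whose equation $u_i$ varies analytically. Each set $G-v$ either is a face or has the rank of $G$. Hence Lemma 2.2 gives
$$Z=\{(X',x_v)\mid X'\in Z',\ u_1(x_v)=\dots=u_k(x_v)=0\}.\tag{3}$$

Let $b$ now denote the dual of $X|_{V'}$, consisting of eight vectors in $\mathbb R^3$. For each of the spaces $W_{G-v}$, take the smallest face $G$ which gives it, and let $\mathcal S$ be the family of the sets $V'\setminus G$. This family describes $Z'$ and satisfies (ii).

It also satisfies (i). Indeed, if $b_i=0$, then the seven vertices of $V'-i$ lie in a hyperplane. This hyperplane misses $i$ and is supporting by (N). So some face $G\not\ni i$ has $W_{G-v}=W_{V'}$.

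By the Planar Lemma, $Z'$ is smooth. If the $u_i$ are independent, (3) finishes the proof.

Otherwise $k=4$. The $u_i$ span extreme rays of a pointed cone, so after renumbering and scaling
$$u_1+u_3=u_2+u_4 .$$
Thus $D:=F_1\cap F_3=F_2\cap F_4$. This face lies in four facets, so it is a vertex or an edge. Put $A_i=(F_i\cap F_{i+1})\setminus D$. The functional $t=u_1-u_2=u_4-u_3$ takes both signs on $V$ and vanishes on $D\cup A_1\cup A_3$. By (N) and symmetry,
$$|D|+|A_1|+|A_3|\le6,\qquad|D|+|A_2|+|A_4|\le6.\tag{4}$$
Also $|F_i|\ge5$ for all $i$.

If $D=\{v\}$, then both $F_1,F_3$ and $F_2,F_4$ split $V'$ into two sets of four. So $|A_{i-1}|+|A_i|=4$ for all $i$. By (4), all $A_i$ are pairs and $v$ is exceptional, contrary to its choice.

Hence $D=\{v,v'\}$. The other seven vertices have at least twelve incidences with the $F_i$, so $\sum|A_i|\ge5$. We may assume $|A_1|\ge2$. As $F_3$ and $F_4$ avoid $A_1$,
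$$6-|A_3|\le|(F_3\cup F_4)\setminus D|\le7-|A_1|.\tag{5}$$
Together with (4), this gives $|A_1|=2$ and $|A_3|\in\{1,2\}$. Write $A_1=\{a,a'\}$. Then $Q=F_1\cap F_2=\{v,v',a,a'\}$ is a quadrilateral. The first two equations in (3) say that $x_v$ lies in the span of $Q-v$.

**Case 1. $|A_3|=2$.** Now $Q'=F_3\cap F_4$ is a second quadrilateral, and $H=Q\cup Q'$ spans the hyperplane $t=0$, as does $H-v$. In (3), $x_v$ must lie in the spans of both $Q-v$ and $Q'-v$. Their intersection has dimension two if $H-v$ is kept. Otherwise it is $\mathbb Rx_{v'}$, which contains no vector near the original $x_v$. So $Z$ is a vector bundle over
$$Z''=\{X'\in Z'\mid X'\text{ keeps }H-v\}.$$

The space $W_{H-v}$ is spanned by a single dependency $w$. Add the rank two set $V'\setminus H$ to $\mathcal S$. If (ii) still holds, $Z''$ is smooth by the Planar Lemma.

Otherwise $W_{G-v}=\mathbb Rw$ for a proper face $G$. Since $t=0$ is not supporting, $G\cap H$ has rank at most three. So the support of $w$ consists of four coplanar vertices. It contains neither $Q-v$ nor $Q'-v$, so it equals $A_1\cup A_3$. Moreover $v\notin G$, since $A_1\cup A_3\cup\{v\}$ has rank four. All other vertices of $G$ are therefore apexes, and $A_1\cup A_3$ is a face. It is kept on $Z'$, and hence so is $H-v$. Thus $Z''=Z'$ is smooth.

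**Case 2. $A_3=\{z\}$.** Equality holds in (5), so
$$F_3=\{v,v',z,c,c'\},\qquad F_4=\{v,v',z,e,e'\},$$
and all nine vertices have been named. Both $u_3$ and $u_4$ vanish on $x_{v'}$. Therefore (3) has a solution near the original $x_v$ only if
$$u_3(a)\,u_4(a')=u_3(a')\,u_4(a),\tag{6}$$
and in that case its solutions form a two-dimensional space. So $Z$ is a vector bundle over the subset $Z''\subset Z'$ defined by (6).

We express (6) in terms of $b$. On $V'$, the functionals $u_3,u_4,t$ have the supports
$$\{a,a',e,e'\},\qquad\{a,a',c,c'\},\qquad\{c,c',e,e'\}.$$
Their zero sets in $V'$ have rank four, so these supports are minimal dependent sets of $b$. In particular, the pairs $\{a,a'\}$, $\{c,c'\}$, $\{e,e'\}$ span three distinct planes.

On $Z'$, the vector $u_3(a)b_a+u_3(a')b_{a'}$ spans the intersection of the first and third planes. The corresponding vector for $u_4$ spans the intersection of the first and second. So (6) says that the three planes contain a common nonzero vector $b_o$. We adjoin $b_o$ as a ninth vector, and add to $\mathcal S$ the members
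$$\{o,a,a'\},\qquad\{o,c,c'\},\qquad\{o,e,e'\}.$$
The germ defined by the enlarged family is smooth if and only if $Z''$ is.

Consider an old member $V'\setminus G$ of rank two.

- If $v\notin G$, then $G$ has no apex, by minimality. As in Corollary 3.1, the member contains all old vectors in its plane and has a positive dependency.
- If $v\in G$, then $v$ is not an apex of $G$, so $\dim W_G=2$ and every facet containing $G$ is one of the $F_i$. The faces $F_3$, $F_4$ and $Q$ each have a one-dimensional dependency space. Hence $G=F_1=Q\cup\{e,e'\}$ or $G=F_2=Q\cup\{c,c'\}$. The member is $\{z,c,c'\}$ or $\{z,e,e'\}$, and it spans the plane of a new member.

Thus an old member which spans the plane of a new one contains the corresponding pair. Replacing the two by their union does not change the germ. After these replacements (ii) holds, and all rank two members avoiding $o$ are of the first kind.

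Suppose that $Z''$ is not smooth. By the Planar Lemma, the nine vectors are pairwise independent, and each index lies in three rank two members with at least three elements. An old index lies in at most one member through $o$. So each of the eight old points lies on two positive lines, and by the Sign Lemma it lies on exactly two lines of the old configuration.

However, each of the three members through $v'$ contains at least three old points: if it contains $o$, it also contains one of the three pairs. So $v'$ lies on three lines of the old configuration. This contradiction completes the proof. ∎

## 4. Proof of Theorem 1.2

By Lemma 2.1(b), it suffices to construct three crossings.

### Ten constraints

The convex hull of the eight points $(\pm1,0,\pm1)$, $(0,\pm1,\pm2)$ has four triangular and four quadrilateral faces. The quadrilaterals join consecutive vertical edges. Let $X$ be the vertex configuration of a bipyramid over this 3-polytope. By Lemma 2.2, $Z(X)$ is defined by keeping the four quadrilaterals.

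Bipyramids were used by Rastanawi, Sinn and Ziegler (2020) to obtain smooth realization spaces of unexpected dimension. Here the ways of bending the base into four-space depend on its realization. A related dependence is known for Minkowski decomposability (cf. Smilansky 1987).

Let $L_1,\dots,L_4$ be the projective lines spanned by the vertical edges, in cyclic order. They depend submersively on the vertices, and the condition is that consecutive lines meet. At $X$ all four pass through one point. Choose an affine chart $\mathbb R^4$ around this point, and normalized direction vectors $d_i$ of the lines. At $X$ the $d_i$ span a 3-space, and any three of them are independent. Fix a vector $d_0$ outside that space.

The quadruples in which $L_1$ meets $L_2$, $L_2$ meets $L_3$ and $L_3$ meets $L_4$ form a submanifold of codimension six. Coordinates on it are the four directions, the point $q=L_1\cap L_2$, and the numbers $s_2,s_3$ defined by
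$$L_2\cap L_3=q+s_2d_2,\qquad L_3\cap L_4=q+s_2d_2+s_3d_3 .$$
The line $L_4$ meets $L_1$ if and only if $s_2d_2+s_3d_3\in\operatorname{span}(d_1,d_4)$. Write $d_3\equiv\alpha d_2+\delta d_0$ modulo this span. The condition becomes
$$s_2+\alpha s_3=0,\qquad\delta\,s_3=0 .$$
The functions $s_2+\alpha s_3$, $\delta$ and $s_3$ vanish at $X$ and have independent differentials. So $Z(X)$ has a crossing of codimension nine. This completes the proof of Theorem 1.3.

The dual configuration has rank five. Place it in $\mathbb R^{n-1}$, $n\ge6$. Lemma 2.3(a) gives $c=9+5(n-6)$, and Lemma 2.1(b) gives $p=4+c=5n-17$.

### Five variables

Take three distinct hyperplanes $\Pi_1,\Pi_2,\Pi_3\subset\mathbb R^4$ containing a common two-dimensional subspace, and two equal nonzero vectors $a=a'$ in that subspace. In each $\Pi_k$ choose a basis whose cone contains $-a$ in its interior. For a generic choice, the only dependent sets of at most four vectors, apart from those containing both $a$ and $a'$, consist of one of these bases together with $a$ or $a'$. These six sets are positive circuits.

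By Lemma 2.3(a), $\mathcal R(b)$ is given by $a,a'\in\Pi_1\cap\Pi_2\cap\Pi_3$, where $\Pi_k$ now moves with its basis. The three conditions on $a$, together with $a'\in\Pi_1\cap\Pi_2$, define a submanifold of codimension five. On it, complete $a$ analytically to a basis $a,d$ of $\Pi_1\cap\Pi_2$, and write $a'=\lambda a+\tau d$. If $w_3$ is the equation of $\Pi_3$, the remaining condition is
$$\tau\cdot w_3(d)=0 .$$
The two factors can be varied independently, by moving $a'$ and by turning $\Pi_3$ about $a$. Hence $c=7$ and $p=11-4-1+7=13$.

### Four variables

Put
$$P_1=(5,25),\quad P_2=(-2,11),\quad P_3=(0,-5),\quad P_4=(1,-7),$$
and let $b$ consist of the fourteen vectors
$$a_i^\pm=(P_i,\pm1),\qquad c_{ij}=c_{ji}=(-P_i-P_j,\,0)\quad(i\ne j).$$
The slopes $\sigma_{ij}$ of the vectors $P_i+P_j$ are
$$\sigma_{12}=12,\quad\sigma_{13}=4,\quad\sigma_{14}=3,\quad\sigma_{23}=-3,\quad\sigma_{24}=-4,\quad\sigma_{34}=-12 .$$
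The $P_i$ themselves have slopes $5,\,-11/2,\,\infty,\,-7$. So the ten vectors $P_i+P_j$, $i\le j$, are pairwise independent.

A positive circuit containing one of the vectors $a_i^\pm$ must contain vectors with both superscripts. It follows that the positive circuits with at most three elements are the twelve triples $\{a_i^+,a_j^-,c_{ij}\}$, $i\ne j$, and some triples of the $c_{ij}$.

Since $c_{13}+10c_{24}+5c_{34}=0$, the six $c_{ij}$ positively span their plane, so they form a union of positive circuits. By Lemma 2.3(a), $\mathcal R(b)$ is defined by keeping this set and the twelve triples.

Coplanarity of the $c_{ij}$ defines a submanifold of codimension four. On it, a linear change of coordinates and positive rescalings, which only split off free coordinates, make the plane equal to $\mathbb R^2\times\{0\}$ and give
$$a_i^\pm=(P_i\pm M_i,\pm1).$$
Here the $P_i$, and hence the $\sigma_{ij}$, are variable, and the $M_i$ are near zero.

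The twelve conditions say that $c_{ij}$ is parallel to both vectors $P_i+P_j\pm(M_i-M_j)$. Six of them fix the directions of the $c_{ij}$. The other six say that $M_i-M_j$ is a multiple of $P_i+P_j$. This is the classical problem of drawing a complete quadrangle with prescribed directions. With $M_i-M_4=(\xi_i,\eta_i)$, the equations are
$$\eta_i=\sigma_{i4}\,\xi_i\quad(i=1,2,3),\qquad(\sigma_{i4}-\sigma_{ij})\,\xi_i=(\sigma_{j4}-\sigma_{ij})\,\xi_j\quad(ij=12,23,13).$$
The first five determine $\eta_1,\eta_2,\eta_3,\xi_2,\xi_3$. The last one then reads $(\rho-1)\,\xi_1=0$, where
$$\rho=\frac{\sigma_{14}-\sigma_{12}}{\sigma_{24}-\sigma_{12}}\cdot\frac{\sigma_{24}-\sigma_{23}}{\sigma_{34}-\sigma_{23}}\cdot\frac{\sigma_{34}-\sigma_{13}}{\sigma_{14}-\sigma_{13}} .$$
At $b$ we have $\rho=\frac9{16}\cdot\frac19\cdot16=1$. The derivative of $\log\rho$ with respect to the second coordinate of $P_1$ is
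$$\frac1{54}-\frac1{48}+\frac1{80}-\frac1{30}=-\frac5{216}\ne0 .$$
So $\mathcal R(b)$ has a crossing of codimension $4+6+5+2=17$, and $p=14-3-1+17=27$. This proves Theorem 1.2. ∎

**Remark 4.1** *Let $m(n)$ be the least number of constraints admitting a stable singularity in $n$ variables, for some number of parameters. We have proved $m(n)=10$ for all $n\ge6$. For $n=5$ and $n=4$ we obtain only $10\le m(5)\le11$ and $10\le m(4)\le14$, and we leave these two values open.*
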